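# A folk theorem for Lipschitz feedback Stackelberg-Nash equilibria in two-player capital accumulation games with inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic two-player difference games in which each player owns one stock, confined to a compact interval and adjusted at a smooth, strongly convex cost. In every period the players invest one after the other, and then play a simultaneous game with inequality constraints. The equilibrium costs of this last game need only be Lipschitz in the stocks. We describe an explicit open set of average cost pairs. For discount factors close to one, each pair in this set is attained by a stationary feedback Stackelberg-Nash (FSN) equilibrium with Lipschitz strategies and unique best replies. The same holds for feedback Nash equilibria when investments are simultaneous. The equilibria are computed by a contraction. For the symmetric linear Cournot duopoly with capacity constraints, and a capacity ceiling between two explicit bounds, we obtain a complete folk theorem. In that game, every symmetric capacity strictly between the cartel and static Cournot levels is the globally attracting steady state of some equilibrium of sufficiently patient firms.

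## I. Introduction

Firms usually compete at two speeds. They build capacity gradually, and in each period they produce within the capacity that they have. Mohapatra, Reddy and Zaccour [1] model this situation as a *quasi-hierarchical* game. A leader and a follower invest in turn, and then take constrained decisions simultaneously. The corresponding solution concept is the feedback Stackelberg-Nash (FSN) equilibrium.

Two questions arise when such a game is played for a long time. The first is whether a well-behaved equilibrium exists. The verification theorem of [1] asks for value functions that make the follower's problem strictly convex. However, the equilibrium costs of the constrained game have kinks where the active set changes. They are nonconvex even in the linear Cournot model.

The second question is what the equilibrium predicts. Feedback strategies cannot refer to past conduct, and continuous ones cannot impose sudden punishments. One might therefore expect them to exclude collusion and to assign a definite value to leadership.

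We answer both questions for patient players in a class of games with one stock per player. Equilibria with Lipschitz strategies and unique best replies exist despite the kinks. In the capacity duopoly, they approximate every profit pair that history-dependent investment strategies can support.

### A. Related literature

The feedback Stackelberg solution goes back to [2]. Feedback equilibria with inequality constraints are studied over a finite horizon in [1], [3], [4]. Recent work on constrained games treats open-loop Nash equilibria over an infinite horizon [5] and open-loop Stackelberg equilibria [6]. General existence theorems for stationary equilibria, such as [7], rely on noisy transitions and mixed strategies.

In linear-quadratic models of dynamic quantity competition, the equilibrium in linear strategies is more competitive than the static one [8]–[10]. Continua of nonlinear equilibria are known for differential games with one state variable [11], [12]. Collusive feedback equilibria are also known when capital cannot decrease [13], [14]. The folk theorem of [15] for stochastic games uses history-dependent strategies.

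The closest results concern repeated games without adjustment costs. There, cooperation can be sustained by continuous reaction functions [16], [17] or with one period of memory [18]. From equalizer and belief-free strategies [19]–[21] we borrow the idea that each player controls the rival's continuation value. These strategies make the rival indifferent among actions. An adjustment cost destroys such indifference, because preferences over the new stock then vary with the old one. We overcome this with the envelope formula for monotone decision rules from mechanism design [22].

### B. Contributions

First, we prove the existence of stationary FSN solutions with Lipschitz strategies, unique best replies and prescribed costs (Theorem III.1). The result covers the whole state space and needs no smallness condition on the adjustment costs or on the kinks. It requires a discount factor close to one and a target in an explicit set $\mathsf W$. It also holds with simultaneous investments.

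Second, the proof gives an algorithm. We solve each player's Bellman equation for the *rival's* strategy, and show that this operation is a contraction.

Third, when each stock harms the rival, we give conditions under which these equilibria exhaust the feasible and individually rational costs (Theorem V.1). We also give conditions for global convergence to a prescribed state (Theorem V.2). Both sets of conditions are verified for the capacity duopoly of [1] without knowledge stocks or demand growth, under explicit bounds on the capacity ceiling (Theorem VI.1). To our knowledge, this is the first folk theorem in continuous stationary feedback strategies for a duopoly with convex adjustment costs.

Section II describes the game, and Section III states the main result. Section IV constructs the equilibria. Section V studies their costs and long-run behavior, Section VI treats the duopoly, and Section VII concludes.

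**Notation:** Throughout, $i\in\{1,2\}$ and $j$ is the other player. When both arguments of a function with superscript $i$ are displayed, the stock of player $i$ comes first. Thus $V^i(x)=V^i(x^i,x^j)$. Vector inequalities are componentwise. We use the maximum norm on $\mathbb R^2$, and $\|\cdot\|$ is the supremum norm of a function.

## II. Preliminaries

### A. Dynamic game with inequality constraints

Player $i$ owns a stock in $\mathsf X^i=[\underline x^i,\bar x^i]$, and $\mathsf X=\mathsf X^1\times\mathsf X^2$. The stocks evolve as
$$x^i_{k+1}=\delta^ix^i_k+u^i_k,\qquad k=0,1,\dots,$$
and an investment $u^i_k$ is admissible if $x^i_{k+1}\in\mathsf X^i$. Player $i$ also selects a vector $v^i_k$, which does not enter the dynamics. The pair $\mathsf v_k=(v^1_k,v^2_k)$ must lie in
$$\mathsf V(x_k)=\{\mathsf v\ge0:\ h^1(x_k,\mathsf v)\ge0,\ h^2(x_k,\mathsf v)\ge0\}.$$
Given $\beta\in(0,1)$, player $i$ minimizes
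$$J_i=\sum_{k=0}^\infty\beta^k\big(g^i_u(u^i_k)+g^i_v(x_k,\mathsf v_k)\big).$$

**Assumption II.1.**

(i) We have $\delta^i>0$, and $g^i_u$ is $C^2$ with a positive second derivative.

(ii) For each $x\in\mathsf X$, the static game with costs $g^i_v(x,\cdot)$ on $\mathsf V(x)$ has a Nash equilibrium $\mathsf v^\star(x)$, selected so that $\phi^i(x):=g^i_v(x,\mathsf v^\star(x))$ is Lipschitz.

*Remark II.1.* Part (ii) holds in the linear-quadratic setting of [1, Section V] whenever $\mathsf V(x)\neq\emptyset$ on $\mathsf X$. Take the unique solution of the associated strongly monotone affine variational inequality. Its graph is a finite union of polyhedra. Such a map is locally upper Lipschitz with a uniform constant [23]. Being single-valued on a convex set, it is Lipschitz.

We treat the new stock as the decision variable. Moving from $s$ to $y$ costs $c^i(s,y):=g^i_u(y-\delta^is)$. By (i), the mixed derivative of $c^i$ is negative and bounded away from zero.

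### B. Quasi-hierarchical interaction and information structure

At state $x$, the leader (player 1) chooses $y^1=\gamma^1(x)$. The follower observes this choice and selects $y^2=\gamma^2(x^2,y^1)$. Both then play $\mathsf v^\star(x)$, and the next state is $(y^1,y^2)$. A stationary strategy is therefore a map $\gamma^i:\mathsf X\to\mathsf X^i$, evaluated at the most recently chosen stocks.

We also consider simultaneous investments, as in [3]. In that case the next state is $(\gamma^1(x),\gamma^2(x))$.

## III. Stationary feedback Stackelberg-Nash solution

**Definition III.1.** A pair $(\gamma^1,\gamma^2)$, together with $\mathsf v^\star$, is a *stationary FSN solution* if neither player can lower her cost, from any state at which she moves, by any other strategy. With simultaneous investments we call it a *stationary feedback Nash (FN) solution*. A solution is *regular* if both $\gamma^i$ are Lipschitz and every one-time deviation in investment strictly raises the deviator's cost.

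In a regular FSN solution the follower's reply to every announcement is unique, as [1, Definition III.1] requires.

Suppose that player $i$ has just moved, the stocks are $z$, and the rival next chooses $y$. The next third-stage cost affected by player $i$'s move is $F^i(z,y)$, where
$$F^1(z,y)=\phi^1(z^1,y),\qquad F^2(z,y)=\phi^2(z).$$
In both cases $F^i(z,z^j)=\phi^i(z)$.

**Lemma III.1.** *Let $w\in\mathbb R^2$. Suppose that bounded functions $V^i$ and Lipschitz strategies $\gamma^i$ satisfy, on $\mathsf X$,*
$$V^i(x)=\min_{y\in\mathsf X^i}\{c^i(x^i,y)+U^i(y,x^j)\},\tag{1}$$
$$U^i(z):=-w^i+\beta F^i(z,\gamma^j(z))+\beta V^i(z^i,\gamma^j(z)),\tag{2}$$
*and that $\gamma^i(x)$ is the only minimizer in (1). Then $\gamma$ is a regular FSN solution, and*
$$J_i(x)=\frac{w^i}{1-\beta}+W^i(x),\tag{3}$$
*where $W^1(x)=\phi^1(x)+V^1(x)$ and $W^2(x)=\phi^2(x)+V^2(x^2,\gamma^1(x))$.*

*Proof.* A third-stage deviation has no effect on later play, so it is unprofitable. Given $\gamma^j$, player $i$ therefore faces a discounted control problem with bounded costs. After subtracting $w^i$ in every period, its Bellman equation is (1)–(2). The bounded solution of that equation is the value function. ∎

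We now define the attainable costs. The cost per period of remaining at $x$ is
$$\ell^i(x):=\phi^i(x)+c^i(x^i,x^i).$$
The lowest such cost against the rival's largest stock is
$$m^i:=\min_{s\in\mathsf X^i}\ell^i(s,\bar x^j).$$
For $a\in\mathsf X$, consider the path made of two segments
$$\mathsf L^i(a):=\{x\in\mathsf X:x^i=a^i,\ x^j\le a^j\}\cup\{x\in\mathsf X:x^i\ge a^i,\ x^j=\underline x^j\}.$$
Along this path the rival first withdraws, and then player $i$ expands. Let $\lambda^i(a)$ be the maximum of $\ell^i$ on $\mathsf L^i(a)$, and put
$$\mathsf W:=\bigcup_{a\in\mathsf X}\{w\in\mathbb R^2:\ \lambda^i(a)<w^i<m^i,\ i=1,2\}.$$

**Theorem III.1.** *Let Assumption II.1 hold, and let $\mathsf W_0\subset\mathsf W$ be compact. There are $\bar\beta<1$ and $C_0$ with the following property. For all $\beta\in[\bar\beta,1)$, $w\in\mathsf W_0$ and $x_0\in\mathsf X$, there is a regular FSN solution, with Lipschitz constants at most $C_0$, such that*
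$$(1-\beta)J_i(x_0)=w^i,\qquad |J_i(x)-J_i(x_0)|\le C_0\quad(x\in\mathsf X,\ i=1,2).$$
*The same statement holds for regular FN solutions.*

*Remark III.1.* The set $\mathsf W$ can be empty, for example when neither stock affects the rival. The proof uses only the smoothness of $c^i$ and the sign of its mixed derivative, which survive the reflection $x^i\mapsto-x^i$. Stocks that benefit the rival are thus covered after reflection.

## IV. Recursive construction of the solution

We look for a value function of the form $V^i=x^j/\varepsilon+O(1)$, with $\varepsilon$ small. The rival's stock then records the future cost of player $i$. When player $i$ pays less than $w^i$, the rival expands slightly, and when she pays more, the rival contracts.

This scheme faces two obstacles. Each player must find it optimal to make these adjustments. Moreover, a rival with the lowest stock cannot contract. An envelope formula removes the first obstacle. For the second, we exclude a region in which both stocks are low: whoever moves from that region leaves it at once.

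### A. A change of scale

Fix $a\in\mathsf X$ and $\sigma>0$ such that the box
$$\mathsf B=\{w:\ \lambda^i(a)+4\sigma\le w^i\le m^i-4\sigma,\ i=1,2\}$$
has nonempty interior. The interiors of such boxes cover $\mathsf W$. Since $\ell^i(a)\le\lambda^i(a)<m^i$, we have $a^j<\bar x^j$.

Let $M$ be the maximum of $|w^i-\ell^i(x)|$ over $i$, $w\in\mathsf B$ and $x\in\mathsf X$. Let $L$ be a Lipschitz constant of both $\ell^i$, and let $D$ be the larger length of the two intervals $\mathsf X^i$. Choose $\theta>0$ with
$$2\theta M\le\sigma,\qquad \theta DL\le\sigma,\qquad \theta D<\bar x^i-a^i\quad(i=1,2).\tag{4}$$
As $M\ge4\sigma$, we have $\theta\le1/8$.

We now measure the stock $s$ of player $i$ by $s-a^i$ if $s\ge a^i$, and by $\theta^2(s-a^i)$ if $s\le a^i$. This change of scale is bi-Lipschitz, so it preserves regularity. We keep the same symbols. In the new scale,
$$a=0,\qquad -\theta^2D\le\underline x^i\le0,\qquad \bar x^i>\theta D.\tag{5}$$
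The functions $\phi^i$ and $c^i$ remain Lipschitz. The derivative $p^i(s,y):=\partial c^i(s,y)/\partial s$ exists for $s\ne0$. It is bounded, and it is strictly decreasing and uniformly Lipschitz in $y$.

Define
$$P^i(x)=x^i+\theta x^j,\qquad \mathsf C=\{x\in\mathsf X:P^1(x)\ge0,\ P^2(x)\ge0\}.$$

**Lemma IV.1.** *There is $\eta>0$ such that, for all $w\in\mathsf B$:*

*(a) if $x\in\mathsf C$ and either $P^j(x)\le\eta$ or $x^j\le\underline x^j+\eta$, then $w^i-\ell^i(x)\ge2\sigma$;*

*(b) if $x\in\mathsf X$ and $x^j\ge\bar x^j-\eta$, then $P^1(x),P^2(x)\ge\eta$ and $w^i-\ell^i(x)\le-2\sigma$.*

*Proof.* By compactness, it suffices to prove the conclusions with strict inequalities for $\eta=0$.

Let $x\in\mathsf C$ and $P^j(x)=0$. Then $P^i(x)=(1-\theta^2)x^i$, so $x^i\ge0$ and $x^j=-\theta x^i\le0$. By (5), $x^i\le\theta D$. Replacing $x^i$ by $0$ gives a point of $\mathsf L^i(a)$. Distances between nonnegative stocks were not rescaled, so
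$$\ell^i(x)\le\lambda^i(a)+\theta DL\le w^i-3\sigma.$$

If $x\in\mathsf C$ and $x^j=\underline x^j$, then $P^j(x)\ge0$ forces $x^i\ge0$. Hence $x\in\mathsf L^i(a)$ and $\ell^i(x)\le w^i-4\sigma$.

If $x^j=\bar x^j$, then (5) gives $P^1(x),P^2(x)>0$. Also $\ell^i(x)\ge m^i\ge w^i+4\sigma$. ∎

For the rest of this section, $\varepsilon>0$ is sufficiently small, $w\in\mathsf B$, and
$$1-\varepsilon^2\le\beta\le1.$$
Constants $C$, and those implied by $O(\cdot)$, depend only on the game and on $a,\sigma,\theta$. The same is true of the required smallness of $\varepsilon$.

Define the *floor* of player $i$ and the region above it by
$$f^i(x^j)=\max\{\underline x^i,\ \varepsilon\sigma-\theta x^j,\ -x^j/\theta\},\tag{6}$$
$$\mathsf C^i=\{x\in\mathsf X:x^i\ge f^i(x^j)\}=\{x\in\mathsf C:P^i(x)\ge\varepsilon\sigma\}.$$
By Lemma IV.1(b), $f^i\le\bar x^i$. Also, $f^i(x^j)\le x^i+\varepsilon\sigma$ on $\mathsf C$.

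Let $\mathsf G$ be the set of pairs $r=(r^1,r^2)$ of maps $r^i:\mathsf X\to\mathsf X^i$ such that:

- (G1) $r^i$ is nondecreasing in $x^i$ and has Lipschitz constant at most $1/\theta$;
- (G2) $r^i(x)\ge f^i(x^j)$ on $\mathsf X$;
- (G3) $|r^i(x)-x^i|\le2M\varepsilon$ on $\mathsf C$.

This set is complete in the supremum norm. It contains the pair $r^i=\max\{x^i,f^i(x^j)\}$.

### B. Making a given reply optimal

For $r\in\mathsf G$, define
$$A^i(x)=\int_{\bar x^i}^{x^i}p^i\big(s,r^i(s,x^j)\big)\,ds,\tag{7}$$
$$B^i(y,x^j)=\max_{s\in\mathsf X^i}\{A^i(s,x^j)-c^i(s,y)\}+\operatorname{dist}\big(y,\,r^i(\mathsf X^i,x^j)\big).\tag{8}$$
The range $r^i(\mathsf X^i,x^j)$ is the interval with endpoints $r^i(\underline x^i,x^j)$ and $r^i(\bar x^i,x^j)$.

**Lemma IV.2.**

*(a) We have $c^i(x^i,y)+B^i(y,x^j)\ge A^i(x)$, with equality if and only if $y=r^i(x)$.*

*(b) The supremum norms and Lipschitz constants of $A^i$ and $B^i$ are at most $C$. Replacing $r$ by $r'$ changes these functions by at most $C\|r-r'\|$.*

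*(c) On $\mathsf C$, $B^i(x)=A^i(x)-c^i(x^i,x^i)+O(\varepsilon)$.*

*Proof.* Taking $s=x^i$ in (8) gives the inequality in (a). It is strict if $y$ is outside the range. Suppose that $y$ is in the range. The function maximized in (8) is Lipschitz, and its derivative for $s\neq0$ is
$$p^i\big(s,r^i(s,x^j)\big)-p^i(s,y).$$
This has the sign of $y-r^i(s,x^j)$. By (G1), the maximizers are exactly the points $s$ with $r^i(s,x^j)=y$. This proves (a).

Part (b) follows from (7), (8) and (G1), because $p^i$ is bounded and Lipschitz in its second argument. For (c), use the equality case of (a), together with (b) and (G3). ∎

Thus $r^i$ is optimal if the continuation cost of player $i$ is $z^j/\varepsilon+B^i(z)$. We next find the move of the rival that delivers this cost.

Extend $F^i(z,y)$ and $A^i(z^i,y)$ to $y\in\mathbb R$ by projecting $y$ onto $\mathsf X^j$. Put
$$T^i(z,y)=-w^i+\beta F^i(z,y)+\beta\big(y/\varepsilon+A^i(z^i,y)\big).$$
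For small $\varepsilon$, this function increases in $y$ with slope at least $1/(2\varepsilon)$. Hence there is a unique real number $E^j(z)$ with
$$T^i(z,E^j(z))=z^j/\varepsilon+B^i(z).\tag{9}$$

**Lemma IV.3.** *Let $\Delta^j(z)=E^j(z)-z^j$.*

*(a) The supremum norm and Lipschitz constant of $\Delta^j$ are $O(\varepsilon)$.*

*(b) On $\mathsf C$, $\Delta^j(z)=\varepsilon\big(w^i-\ell^i(z)\big)+O(\varepsilon^2)$.*

*(c) Replacing $(r,w)$ by $(r',w')$ changes $E^j$ by at most $C\varepsilon(\|r-r'\|+|w-w'|)$.*

*Proof.* Equation (9) reads
$$\beta\Delta^j=(1-\beta)z^j+\varepsilon\big[w^i+B^i(z)-\beta F^i(z,z^j+\Delta^j)-\beta A^i(z^i,z^j+\Delta^j)\big].\tag{10}$$
By Lemma IV.2(b), the bracket is bounded and Lipschitz in $(z,\Delta^j,r,w)$ with constant $C$. Since $1-\beta\le\varepsilon^2$, we get $\Delta^j=O(\varepsilon)$. Subtract two instances of (10), and absorb the term $C\varepsilon|\Delta^j-\Delta'^j|$ on the left. This proves (a) and (c).

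On $\mathsf C$, the bracket equals $w^i+B^i(z)-\phi^i(z)-A^i(z)+O(\varepsilon)$. Lemma IV.2(c) now gives (b). ∎

Lemmas IV.1 and IV.3 give, for $z\in\mathsf C$,
$$|\Delta^j(z)|\le2M\varepsilon,\qquad \Delta^j(z)\ge\varepsilon\sigma\ \text{ if }P^j(z)\le\eta\text{ or }z^j\le\underline x^j+\eta.\tag{11}$$
They also give
$$E^j(z)\le\bar x^j\quad\text{for all }z\in\mathsf X.\tag{12}$$
Indeed, if $z^j<\bar x^j-\eta$, this follows from $\Delta^j=O(\varepsilon)$. Otherwise $z\in\mathsf C$ and $\Delta^j(z)<0$.

### C. Sequential interaction

Define an operator on $\mathsf G$ by
$$(\mathcal Tr)^j(z)=\max\{E^j(z),f^j(z^i)\},\qquad j=1,2.\tag{13}$$

**Lemma IV.4.**

*(a) The operator $\mathcal T$ maps $\mathsf G$ into itself and is a contraction with modulus $1/2$. Its fixed point is continuous in $w$.*

*(b) For every $r\in\mathsf G$, we have $(\mathcal Tr)^j=E^j$ on $\mathsf C^i$.*

*Proof.* By (6) and (12), $(\mathcal Tr)^j$ takes values in $\mathsf X^j$. By Lemma IV.3(a), $E^j$ increases in $z^j$ and has Lipschitz constant $1+O(\varepsilon)$. The floor does not depend on $z^j$ and has Lipschitz constant at most $1/\theta$. This gives (G1). Property (G2) is immediate. Property (G3) follows from (11) and the bound $f^j(z^i)\le z^j+\varepsilon\sigma$ on $\mathsf C$. Lemma IV.3(c) gives the contraction estimate and the continuity in $w$.

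For (b), let $z\in\mathsf C^i$, and let $z'$ be obtained by replacing $z^j$ with $E^j(z)$. We must check the three inequalities that define the floor of player $j$. First, (4) and (11) give
$$P^i(z')\ge\varepsilon\sigma-2\theta M\varepsilon\ge0.$$
Second, $P^j(z')=P^j(z)+\Delta^j(z)\ge\varepsilon\sigma$. This follows from the second part of (11) if $P^j(z)\le\eta$, and from the first part otherwise. Third, $E^j(z)\ge\underline x^j$, by the same argument applied to $z^j-\underline x^j$. ∎

**Proposition IV.1.** *Let $r$ be the fixed point of $\mathcal T$. Then $\gamma=r$ and $V^i=x^j/\varepsilon+A^i$ satisfy (1)–(2), and $\gamma^i(x)$ is the only minimizer in (1).*

*Proof.* We have $U^i(z)=T^i(z,\gamma^j(z))$ and $\gamma^j\ge E^j$. Since $T^i$ increases in its second argument, (9) and Lemma IV.4(b) give
$$U^i(z)\ge z^j/\varepsilon+B^i(z)\ \text{ on }\mathsf X,\quad\text{with equality on }\mathsf C^i.\tag{14}$$
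By Lemma IV.2(a),
$$c^i(x^i,y)+U^i(y,x^j)\ge V^i(x),$$
and the inequality is strict unless $y=r^i(x)$. For $y=r^i(x)$, the resulting state lies in $\mathsf C^i$ by (G2), so equality holds. ∎

### D. Simultaneous investments

In this subsection we take $F^i(z,y)=\phi^i(z)$ for both players. We also delete the term $\varepsilon\sigma$ from (6), so that the region above either floor is $\mathsf C$. Lemmas IV.2 and IV.3 and the estimates (11)–(12) are unaffected.

**Proposition IV.2.** *If $\beta<1$, there is a regular FN solution $\gamma$ whose costs satisfy (3) with*
$$W^i(x)=\phi^i(x)+V^i(x^i,\gamma^j(x)),$$
*where $V^i=x^j/\varepsilon+A^i$ for some $r\in\mathsf G$. The Lipschitz constant of $\gamma$ is at most $C$. Both $r$ and $\gamma$ are continuous in $w$.*

*Proof.* The reply $r^i$ will now be a function of player $i$'s old stock and the rival's new stock.

*Step 1: replies.* Extend $\Delta^1,\Delta^2$ to $\mathbb R^2$ by projection onto $\mathsf X$, and put $E=\mathrm{id}+\Delta$. For fixed $x^i$, the map $x^j\mapsto E^j(x)$ is an increasing bijection of $\mathbb R$. We may therefore define $\tilde E^i$ by
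$$\tilde E^i(x^i,E^j(x))=E^i(x).$$
By Lemma IV.3(a), $\tilde E^i-x^i$ has Lipschitz constant $O(\varepsilon)$, and $\tilde E^i=E^i+O(\varepsilon^2)$. A change in $E$ changes $\tilde E$ by at most a constant times as much. Thus $\tilde E$ satisfies all of Lemma IV.3, and hence (11)–(12).

The proof of Lemma IV.4(a) now gives $r\in\mathsf G$, continuous in $w$, with $r^i=\max\{\tilde E^i,f^i\}$.

*Step 2: strategies.* Put
$$t(x)=\frac{\max\{0,-P^1(E(x)),-P^2(E(x))\}}{1+\theta},\qquad \gamma(x)=E(x)+t(x)(1,1).$$
Then $P^1,P^2\ge0$ at $\gamma(x)$, and one of them vanishes if $t(x)>0$. By (4) and (11), $t=0$ on $\mathsf C$.

We claim that $\gamma(x)\in\mathsf X$. Suppose that $\gamma^j(x)<\underline x^j$. Then $t(x)=O(\varepsilon)$, so the projection $\tilde x$ of $\gamma(x)$ onto $\mathsf X$ is within $O(\varepsilon)$ of $x$. Either $\tilde x\ge\gamma(x)$ or $\tilde x^i=\bar x^i$, so $\tilde x\in\mathsf C$. Since $\tilde x^j=\underline x^j$, (11) and Lemma IV.3(a) give
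$$\Delta^j(x)\ge\varepsilon\sigma-O(\varepsilon^2)>0.$$
This contradicts $E^j(x)\le\gamma^j(x)<\underline x^j$.

The upper bounds on $\gamma(x)$ follow from (12) if $t(x)=0$. If $t(x)>0$, they follow from Lemma IV.1(b), since one of $P^1,P^2$ vanishes at $\gamma(x)$.

*Step 3: equilibrium.* We have
$$\gamma^i(x)=r^i(x^i,\gamma^j(x)).\tag{15}$$
Indeed, if $t(x)=0$, then $\tilde E^i(x^i,\gamma^j(x))=\gamma^i(x)\ge f^i(\gamma^j(x))$. If $t(x)>0$, then
$$\tilde E^i(x^i,\gamma^j(x))\le E^i(x)+C\varepsilon t(x)<\gamma^i(x)=f^i(\gamma^j(x)).$$

Since $\gamma\ge E$, with equality on $\mathsf C$, relation (14) holds with $\mathsf C$ in place of $\mathsf C^i$. As in Proposition IV.1, (1) holds with the unique minimizer $r^i$. Here $U^i=-w^i+\beta W^i$. Evaluating (1) at $(x^i,\gamma^j(x))$ gives
$$W^i(x)=\phi^i(x)-w^i+\min_y\{c^i(x^i,y)+\beta W^i(y,\gamma^j(x))\}.$$
This is the Bellman equation of player $i$ against $\gamma^j$. By (15), its only minimizer is $\gamma^i(x)$. ∎

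### E. Proof of Theorem III.1

By a finite covering argument, we may assume that $\mathsf W_0$ lies in the interior of one box $\mathsf B$. Fix a small $\varepsilon$, and let $\bar\beta=1-\varepsilon^2$.

For each $w\in\mathsf B$, Lemma III.1 and Proposition IV.1 give a regular FSN solution, and Proposition IV.2 gives a regular FN solution. In either case the normalized costs are $w+(1-\beta)W_w(x)$. Here $W_w$ is continuous in $w$ and $\|W_w\|\le C/\varepsilon$.

Given a target $w^\circ\in\mathsf W_0$, the continuous map
$$w\mapsto w^\circ-(1-\beta)W_w(x_0)=w^\circ+O(\varepsilon)$$
sends $\mathsf B$ into itself. At a Brouwer fixed point, the normalized costs from $x_0$ equal $w^\circ$. The remaining bounds hold because $\varepsilon$ and $\theta$ do not depend on $\beta$. ∎

*Remark IV.1.* For fixed $w$, iteration of (13) converges at the rate $2^{-n}$, uniformly in $\beta\in[1-\varepsilon^2,1]$. Each step uses only integration, maximization and root finding in one variable.

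## V. Equilibrium costs and long-run behavior

### A. The limit set of equilibrium costs

**Assumption V.1.** Each $\phi^i$ is nondecreasing in $x^j$.

Call a state $a$ *individually rational* if $\ell(a)\le m$. Define
$$\mathsf F=\{w\in\operatorname{conv}\ell(\mathsf X)+\mathbb R^2_+:\ w\le m\}.$$
Fix $x_0$ and either order of investment. Let $\mathsf E_\beta$ be the set of normalized costs $(1-\beta)J(x_0)$ of regular stationary solutions. Let $\mathsf H_\beta\supset\mathsf E_\beta$ be the corresponding set for all Nash equilibria in history-dependent investment strategies, with the third stage played according to $\mathsf v^\star$.

**Theorem V.1.** *Let Assumptions II.1 and V.1 hold. Suppose that:*

*(i) some state $x$ satisfies $\ell(x)<m$;*

*(ii) every $w\in\mathsf F$ satisfies $w\ge\ell(a)$ for some $a\in\mathsf X$;*

*(iii) $\ell^i(s,\underline x^j)\le\ell^i(a)$ for every individually rational $a$, every $s\in[a^i,\bar x^i]$ and $i=1,2$.*

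*Then $\mathsf E_\beta$ and $\mathsf H_\beta$ both converge to $\mathsf F$ in the Hausdorff metric as $\beta\to1$.*

Condition (ii) says that alternating between states brings no gain. Condition (iii) says that the rival's withdrawal outweighs the burden of a larger own stock.

*Proof.* Assumption V.1 and (iii) give $\lambda(a)=\ell(a)$ for every individually rational $a$. If $w$ is interior to $\mathsf F$, then (ii) gives a state $a$ with $\ell(a)<w<m$. Hence $\operatorname{int}\mathsf F\subset\mathsf W$. By (i), the compact convex set $\mathsf F$ is the closure of its interior. Theorem III.1 therefore shows that every point of $\mathsf F$ is close to $\mathsf E_\beta$, uniformly as $\beta\to1$.

For the converse, player $i$ can move to a stock that attains $m^i$ and remain there. By Assumption V.1, every equilibrium then satisfies $(1-\beta)J_i\le m^i+O(1-\beta)$.

Let $\nu^i$ be a primitive of $s\mapsto p^i(s,s)$. Since $p^i$ decreases in its second argument,
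$$c^i(s,y)\ge c^i(y,y)+\nu^i(s)-\nu^i(y).$$
Along any path, put $d_k=\nu^i(x^i_k)-c^i(x^i_k,x^i_k)$. Then
$$J_i\ge\sum_k\beta^k\ell^i(x_k)+\sum_k\beta^k(d_k-d_{k+1}).$$
The last sum is bounded in absolute value by $2\sup_k|d_k|$. Moreover, $(1-\beta)\sum_k\beta^k\ell(x_k)\in\operatorname{conv}\ell(\mathsf X)$. The sets $\mathsf H_\beta$ are uniformly bounded, and we have shown that all their limit points lie in $\mathsf F$. ∎

### B. Steady states

Write $\partial_1$ and $\partial_2$ for derivatives with respect to $x^1$ and $x^2$.

**Theorem V.2.** *Let Assumptions II.1 and V.1 hold. Let $a\in\mathsf X$ and $\hat x\in\operatorname{int}\mathsf X$ satisfy $\hat x>a$ and $\lambda(a)<\ell(\hat x)<m$. Suppose that:*

*(i) $\ell$ is $C^1$ near $\hat x$, and at $\hat x$*
$$\partial_1\ell^2+\partial_2\ell^1>0,\qquad \partial_1\ell^2\,\partial_2\ell^1>\partial_1\ell^1\,\partial_2\ell^2;$$

*(ii) every other solution of $\ell(x)=\ell(\hat x)$ satisfies $x<a$.*

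*Then, for all $\beta$ sufficiently close to one, there is a regular FSN solution under which $\hat x$ is a steady state and $x_k\to\hat x$ from every initial state. The same holds for FN solutions.*

*Proof.* Use the scale of Section IV, with $\hat w=\ell(\hat x)$ interior to $\mathsf B$. On $\{x\ge\hat x/2\}$ the floors are at most $\varepsilon\sigma$, so they are inactive for small $\varepsilon$.

*Step 1: the steady state.* At the fixed point associated with $w$, put
$$\Psi^i(w)=\Delta^j(\hat x)/\varepsilon=w^i-\hat w^i+O(\varepsilon).$$
Brouwer's theorem, applied to $w\mapsto w-\Psi(w)$, gives $w=\hat w+O(\varepsilon)$ with $\Psi(w)=0$. For this $w$, the state $\hat x$ is stationary.

After one period, play remains in $\mathsf C$ and every move is given by $E$. Lemma IV.3 yields
$$x_{k+1}=x_k+\varepsilon Z(x_k)+O(\varepsilon^2),\qquad Z=(\hat w^2-\ell^2,\ \hat w^1-\ell^1).\tag{16}$$

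*Step 2: the limiting flow.* By Lemma IV.1 and (4), $Z$ points strictly inward on each side of the convex polygon $\mathsf C$. By (ii), $\hat x$ is its only zero in $\mathsf C$. By (i), the Jacobian $DZ(\hat x)$ is Hurwitz.

The divergence of $Z$ is nonpositive almost everywhere, and negative near $\hat x$. A periodic orbit would enclose a zero of $Z$, hence $\hat x$, and this contradicts the divergence theorem. By the Poincaré–Bendixson theorem, every solution of $\dot x=Z(x)$ in $\mathsf C$ converges to $\hat x$.

Choose a Euclidean norm and $\mu>0$ such that $I+\varepsilon DZ(\hat x)$ has norm at most $1-2\mu\varepsilon$ for small $\varepsilon$. In this norm, take a small ball $\mathsf N$ around $\hat x$ on which $DZ$ differs from $DZ(\hat x)$ by at most $\mu$. By compactness, all solutions lie in the concentric ball of half the radius at some common time. By (16) and Gronwall's inequality, every equilibrium path enters $\mathsf N$ when $\varepsilon$ is small.

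*Step 3: local contraction.* On $\{x\ge\hat x/2\}$, the function $r^i-x^i$ has supremum norm and Lipschitz constant $O(\varepsilon)$. By (7), $A^i(x)-\nu^i(x^i)$ has Lipschitz constant $O(\varepsilon)$ there. The identity
$$B^i(r^i(x),x^j)=A^i(x)-c^i(x^i,r^i(x))$$
gives the same estimate for $B^i(x)-\nu^i(x^i)+c^i(x^i,x^i)$ near $\mathsf N$.

Insert these estimates in (10), and use the uniform continuity of $D\phi^i$ near $\mathsf N$. It follows that $\Delta^j-\varepsilon(w^i-\ell^i)$ has Lipschitz constant $o(\varepsilon)$ there. The same is then true of the remainder in (16). The one-period map thus has Lipschitz constant at most $1-\mu\varepsilon+o(\varepsilon)<1$ on $\mathsf N$, and it fixes the center $\hat x$. ∎

### C. Finite horizon

The construction of Section IV-C allows $\beta=1$. It therefore applies to the undiscounted finite-horizon objective of [1].

**Proposition V.1.** *Let Assumption II.1 hold, and let $w\in\mathsf W$. There are Lipschitz functions $S^1,S^2$ with the following property. For every horizon $K$, the undiscounted game with terminal costs $g^i_v+S^i$ has exactly one FSN solution with third-stage selection $\mathsf v^\star$. Its strategies are Lipschitz and independent of $k$ and $K$. Its costs are $Kw^i+O(1)$.*

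*Proof.* Apply Proposition IV.1 with $\beta=1$. Define $W^i$ as in Lemma III.1, and put $S^i=W^i-\phi^i$. By backward induction, the value at time $k$ is $W^i+(K-k)w^i$, and $\gamma^i$ is the only minimizer at each move. ∎

Hence, when $\mathsf W\ne\emptyset$, a fixed bounded terminal cost can determine the average cost over arbitrarily long horizons.

## VI. Linear-quadratic duopoly

Consider the duopoly of [1, Section VI] with symmetric firms, stationary demand and no knowledge stocks. Capacities lie in $[0,\bar x]$, and $\delta^1=\delta^2=\delta\in(0,1]$. After a choice of units,
$$g^i_u(u)=\tfrac b2u^2,\qquad g^i_v=-v^i(1-v^1-v^2),\qquad 0\le v^i\le x^i,$$
with $b>0$. The unique third-stage equilibrium solves
$$v^i=\min\{x^i,(1-v^j)/2\},\qquad i=1,2.\tag{17}$$

Maintaining the capacity $s$ costs $\omega s^2/2$ per period, where $\omega=b(1-\delta)^2$. We work with the profits $\Pi^i=-\ell^i$. They are not concave: for $x^j\in(1/3,1/2)$, the slope of $\Pi^i$ in $x^i$ jumps upward at $x^i=1-2x^j$. Put
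$$\underline\pi=\max_{0\le q\le1/3}\frac{q(1-q)-\omega q^2}{2},\qquad s_C=\frac1{4+\omega},\qquad s_N=\frac1{3+\omega}.$$
Here $s_C$ is the cartel capacity, and $s_N$ is the static Cournot quantity when maintenance costs are included.

**Theorem VI.1.** *Suppose that $\bar x\ge1/2$ and $\omega\bar x^2/2\le\underline\pi$. The following statements hold for both FSN and FN solutions.*

*(a) As $\beta\to1$, the set of normalized profits of regular solutions converges to*
$$\{\pi\in\operatorname{conv}\Pi(\mathsf X)-\mathbb R^2_+:\ \pi^1,\pi^2\ge\underline\pi\}.$$
*This is also the limit for equilibria with history-dependent investments.*

*(b) For every $s\in(s_C,s_N)$ and all $\beta$ sufficiently close to one, there is a regular solution under which capacities converge to $(s,s)$ from every initial state.*

*Proof.* In (17), $v^j$ is nondecreasing in $x^j$. The operating profit of firm $i$ is $\max_{0\le q\le x^i}q(1-q-v^j)$, which is nonincreasing in $v^j$. Thus Assumption V.1 holds. A firm with capacity $\bar x\ge1/2$ is unconstrained, and its rival then produces $\min\{x^i,1/3\}$. Hence $m^i=-\underline\pi$.

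Let $\alpha=1+\omega/2$ and $G^i(q)=q^i(1-\alpha q^i-q^j)$. Then $\Pi^i(x)\le G^i(\mathsf v^\star(x))$, with equality when both capacities are fully used. Put
$$\pi_N=G^i(s_N,s_N)=\frac{\alpha}{(2\alpha+1)^2}.$$
For $0\le q\le1/3$ we have $(1-q)/2\ge s_N$, so $G^i(q,(1-q)/2)\le G^i(q,s_N)\le\pi_N$. Therefore
$$\underline\pi\le\pi_N<\Pi^i(s,s)<\Pi^i(s_C,s_C)\qquad(s_C<s<s_N).\tag{18}$$

*(a)* We check the conditions of Theorem V.1. Condition (i) follows from (18).

For (ii), let $\pi$ belong to the set in (a). Then $0\le\pi^1\le1/(4\alpha)$. If $\omega=0$, then $\pi^1+\pi^2\le1/4$, and the capacities $(2\pi^1,\tfrac12-2\pi^1)$ yield at least $\pi$.

If $\omega>0$, take $\tau\in[\frac1{2\alpha},1-\frac1{2\alpha}]$. Then $4\alpha^2\tau(1-\tau)>1$, so $\tau G^1+(1-\tau)G^2$ is strictly concave. Its maximizer is
$$q^1=\frac{(1-\tau)(2\alpha\tau-1)}{4\alpha^2\tau(1-\tau)-1},\qquad q^2=\frac{\tau(2\alpha(1-\tau)-1)}{4\alpha^2\tau(1-\tau)-1}.$$
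Both quantities are nonnegative, and the first-order conditions give $2q^i+q^j\le1$. The capacities $q$ are therefore admissible and fully used. As $\tau$ varies, $G^1(q)$ moves continuously from $0$ to $1/(4\alpha)$. Choose $\tau$ with $G^1(q)=\pi^1$. Maximality of the weighted sum then gives $G^2(q)\ge\pi^2$.

For (iii), let $a$ be individually rational. The function $\Pi^i(\cdot,0)$ is concave, so it suffices to check the endpoints of $[a^i,\bar x]$. At $a^i$, Assumption V.1 applies. At $\bar x$,
$$\Pi^i(\bar x,0)=\tfrac14-\tfrac\omega2\bar x^2\ge\tfrac14-\underline\pi\ge\tfrac14-\Pi^j(a)\ge\Pi^i(a).$$

*(b)* We apply Theorem V.2 with $a=(s_C,s_C)$ and $\hat x=(s,s)$. We have just shown that $\lambda(a)=\ell(a)$, so (18) gives $\lambda(a)<\ell(\hat x)<m$.

Near $\hat x$ both capacities bind, and $\Pi=G$. At $\hat x$,
$$\partial_j\ell^i=s,\qquad -\partial_i\ell^i=1-(2\alpha+1)s\in(0,s).$$
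This proves condition (i).

For condition (ii), let $\Pi(x)=\Pi(\hat x)$. If firm $j$ had idle capacity at $x$, then $\Pi^i(x)\le\underline\pi$, contrary to (18). Hence $\Pi(x)=G(x)$, and $G^1(x)=G^2(x)$ gives
$$(x^1-x^2)\big(1-\alpha(x^1+x^2)\big)=0.$$
If $x^1+x^2=1/\alpha$, then
$$G^1(x)=(\alpha-1)x^1x^2\le\frac{\alpha-1}{4\alpha^2}<\pi_N,$$
again contrary to (18). So $x^1=x^2$, and this common value is $s$ or $2s_C-s$. The latter is smaller than $s_C$. ∎

Without depreciation, the second hypothesis holds for every $b>0$ and every $\bar x$. The limit set is then the triangle
$$\pi^1\ge\tfrac19,\qquad\pi^2\ge\tfrac19,\qquad\pi^1+\pi^2\le\tfrac14.$$

For a numerical illustration, take the demand intercept $3.5$, slope $0.5$, unit cost $0.5$, investment cost parameter $1$ and $\delta=0.85$ from [1]. In those units, the hypotheses hold for every capacity ceiling between $3$ and $13$. The security profit is $1.955$, and the cartel profit is about $2.225$ per firm. Every symmetric capacity between $1.49$ and $1.97$ is a globally attracting equilibrium steady state for sufficiently patient firms. We do not claim that the value $\beta=0.9$ used in [1] is large enough.

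*Remark VI.1.* The limit set is symmetric and does not depend on the order of investment. For patient firms, some regular FSN solutions favor the leader and others favor the follower. The first-mover advantage reported in the finite-horizon computations of [1] thus has no counterpart that holds across stationary equilibria of this model.

## VII. Conclusions

We constructed stationary FSN and feedback Nash equilibria for patient players in deterministic games with one stock per player and a constrained simultaneous stage. The strategies are Lipschitz, best replies are unique, and the average costs can be prescribed anywhere in the set $\mathsf W$. In the capacity duopoly of Theorem VI.1, these equilibria have the same limiting profits as equilibria with history-dependent investments. A definite prediction for that model therefore needs a selection criterion beyond state feedback, continuity and strictness.

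Three questions remain open. The first is the case of several stocks per player, where replies must be cyclically monotone and (7) is no longer sufficient. The second is the limit set when conditions (ii) or (iii) of Theorem V.1 fail. The third is the smallest discount factor that supports a given outcome, since our threshold is not optimized and may be very close to one.
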